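# On-Policy Evaluation Suffices in Zero-Sum Markov Games: Anchored Fictitious Self-Play Has an $O(1/t)$ Last-Iterate Duality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth fictitious self-play (FSP) asks little of a player: it evaluates the current policy pair and responds to its own marginalized $Q$-function. Its known guarantee covers only Lipschitz games, bounds a time average, and carries a bias that does not vanish. We remove all three restrictions without enlarging the feedback. In our algorithm, anchored FSP, each player mixes a reference policy with a running average of smoothed best responses. A player keeps no auxiliary critic and never observes the opponent's policy or its entropy. With exact evaluation, in every discounted two-player zero-sum Markov game with finite action sets, the pair played in round $t$ has duality gap $O(1/t)$. The constant is independent of the state space, logarithmic in the numbers of actions, and polynomial in the effective horizon. The rate persists under evaluation and fitting errors that decay polynomially fast enough. The fastest earlier last-iterate rate that we know from on-policy information, without a restriction on the players' influence, is $O(t^{-1/3})$.

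## 1 Introduction

Self-play with policy optimization underlies many successes of multi-agent reinforcement learning (Silver et al., 2017; Vinyals et al., 2019). In its simplest form, each player evaluates the policies currently in use and adjusts its own policy accordingly.

Two obstacles make this loop hard to analyze in zero-sum Markov games. First, each state carries a matrix game, in which simultaneous improvement tends to circle an equilibrium. Second, the payoffs of that matrix game contain the values of the current pair. They move as fast as the policies do, and changes at other states are amplified by the horizon. The known fast algorithms avoid the second obstacle by replacing the current value function with a frozen or slowly updated critic.

The paper *Policy Optimization in Zero-Sum Markov Games: Fictitious Self-Play Provably Attains Nash Equilibria*, cited below as [SFSP], keeps the on-policy values. Its Theorem 4.5 assumes that each player has limited influence on the transitions and rewards faced by the other, and takes entropy weights $\lambda_i$ large enough to dominate that influence. It bounds the average loss against a fixed equilibrium by
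$$\widetilde O(1/T)+\textstyle\sum_i\lambda_i\log|\mathcal A^i|.$$
The last term cannot be sent to zero, because the $\lambda_i$ are bounded below by the influence.

We show that the players can create limited influence themselves. If each follows a fixed *anchor* policy except with probability of order $1-\gamma$, then the remaining choices form a game whose transitions depend weakly on the actions. We solve such games without bias by an anticipatory form of smooth FSP. Moving the anchors then carries out a conservative strategy iteration in the original game. Finally, we show that the policies played between anchor moves also stay near equilibrium.

**Contribution.** Let $H=1/(1-\gamma)$ and $\ell=1+\log(|\mathcal A^1||\mathcal A^2|)$. With exact evaluation, Theorem 4.4 bounds the duality gap in every round $t$ of every game by $O(H^{13}\log^2(2H)\,\ell/t)$. No Lipschitz, concentrability or mixing condition is needed. When actions change the transition law by at most $1/(32H)$ in total variation, Theorem 4.5 gives $O(H\ell/t)$ with identical updates for the two players and arbitrary rewards. To our knowledge, these are the first bias-free $O(1/t)$ guarantees from on-policy evaluation alone for these classes of games.

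**Related Work.** Apart from [SFSP], the closest results concern policy gradients, which are on-policy marginalized $Q$-functions weighted by visitation probabilities. Daskalakis et al. (2020) prove a one-sided guarantee for two-timescale updates. Zeng et al. (2022) obtain a last-iterate rate of $O(t^{-1/3})$. They need finitely many states, gradients that include both players' entropies, and regularized equilibria bounded away from the boundary. Zhang et al. (2022) report that on-policy value updates can slow convergence markedly.

More is known when a player can apply Bellman backups to an auxiliary value function. This feedback is used in fictitious play for stochastic games (Sayin et al., 2022; Baudin & Laraki, 2022) and in the optimistic method of Wei et al. (2021). With it, Cen et al. (2021) and Cen et al. (2023) reach a preset accuracy $\epsilon$ in $\widetilde O(H^3/\epsilon)$ and $\widetilde O(|\mathcal S|H^5/\epsilon)$ iterations, respectively. Zhao et al. (2022) and Alacaoglu et al. (2022) obtain one-sided guarantees by policy iteration with a frozen critic. Song et al. (2023) prove a linear rate with game-dependent constants when each player sees its whole induced decision process. Recent work treats finite-horizon networked games (Ma, 2026) and bandit feedback (Zhang, 2026). For matrix games, Cai et al. (2025) obtain an $O(\ell/t)$ last-iterate rate by playing running averages. Their reduction needs payoffs linear in each policy, which fails in Markov games.

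Our construction uses several known ideas. Averaging policies is standard in FSP (Heinrich & Silver, 2016), and our potential is the usual one for smooth fictitious play (Hofbauer & Hopkins, 2005). The look-ahead step follows Korpelevich (1976), Nesterov (2005) and Shamma & Arslan (2005). Conservative mixtures are due to Kakade & Langford (2002), and nested improvement to Hoffman & Karp (1966). Bounded influence comes from Radanovic et al. (2019) and [SFSP].

## 2 Background

This section fixes the model, the feedback and the measure of performance.

**Zero-Sum Markov Games.** A game $\mathcal G=(\mathcal S,\mathcal A^1,\mathcal A^2,\mathcal P,r,\gamma)$ has a measurable state space, finite action sets, a transition kernel $\mathcal P$, a measurable reward $r\in[0,1]$, and a discount factor $\gamma\in(0,1)$. Other bounded rewards are covered by an affine change. Player 1 receives $r_1=r$ and Player 2 receives $r_2=-r$. The opponent of Player $i$ is Player $-i$. Policies are stationary and measurable.

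For a pair $\pi=(\pi^1,\pi^2)$, let $V_i^\pi$ be the discounted value of Player $i$. We regard $Q_i^\pi=r_i+\gamma\mathcal PV_i^\pi$ at each state as a matrix whose rows are the actions of Player $i$. Its entries lie in an interval of length $H$, and $Q_2^\pi=-(Q_1^\pi)^\top$. We suppress the state, so relations between functions hold pointwise.

Let $V_1^*=-V_2^*\in[0,H]$ solve the equation $V_1^*=\mathrm{val}(r+\gamma\mathcal PV_1^*)$ of Shapley (1953). The solution exists because the value of a matrix game is 1-Lipschitz in the entries, so the right side is a contraction on bounded measurable functions.

**On-Policy Feedback.** The marginalized $Q$-function is $q_i^\pi=Q_i^\pi\pi^{-i}$, and $V_i^\pi=\langle q_i^\pi,\pi^i\rangle$. In round $t$ the players choose a pair $\pi^{(t)}$. Player $i$ receives a bounded measurable estimate of $q_i^{\pi^{(t)}}$ and nothing else. This is the feedback of [SFSP] with zero entropy weight in the evaluation.

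**Duality Gap.** Fix a convex family $\mathcal M$ of probability measures on $\mathcal S$ that contains every $\mathcal P(\cdot\,|\,s,a^1,a^2)$. Define
$$\mathsf M[f]=\sup_{\rho\in\mathcal M}\int f\,\mathrm d\rho,\qquad \mathrm{Gap}(\pi)=\sup_{\tilde\pi^1,\tilde\pi^2}\mathsf M\big[V_1^{\tilde\pi^1,\pi^2}-V_1^{\pi^1,\tilde\pi^2}\big].$$
The functional $\mathsf M$ is monotone and sublinear, commutes with adding constants, and satisfies $\mathcal Pf\le\mathsf M[f]$. We may always take $\mathcal M$ to be all probability measures. Then $\mathsf M[f]=\sup_sf(s)$, and the gap is taken at the worst initial state. Smaller families let us measure estimation errors on average.

The *local regret* of a policy $v$ of Player $i$ at $\pi$ is
$$g_i^\pi(v)=\max_aq_i^\pi(a)-\langle q_i^\pi,v\rangle.$$
We write $g_i^\pi=g_i^\pi(\pi^i)$, $G^\pi=g_1^\pi+g_2^\pi$ and $D_i(\pi)=\mathsf M[V_i^*-V_i^\pi]$.

For a vector $q$, let $\|q\|_\circ=(\max q-\min q)/2$. If the entries of $z$ sum to zero, then $|\langle q,z\rangle|\le\|q\|_\circ\|z\|_1$.

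## 3 Anchored Fictitious Self-Play for Zero-Sum Markov Games

We first give an update for games with weak influence and then extend it to all games.

### 3.1 Weakly Coupled Games: From Smooth FSP to Anticipatory FSP

**Definition 3.1** (Weak Coupling). A game is *weakly coupled* if, for all states $s$, joint actions $a,a'$ and bounded measurable $f$,
$$|\mathcal Pf(s,a)-\mathcal Pf(s,a')|\le\mathsf M[|f|]/(16H).\tag{3.1}$$
A number $L\in(0,2]$ is an *interaction constant* if $\|Q_i^\pi z\|_\circ\le(L/2)\|z\|_1$ for all $i$, $\pi$, states, and vectors $z$ whose entries sum to zero.

When $\mathcal M$ contains all probability measures, (3.1) says that actions change the transition law by at most $1/(32H)$ in total variation. In a weakly coupled game, the entries of $Q_i^\pi$ at one state differ by at most $2$. Hence $L=2$ is always an interaction constant.

Let $\mathrm{sm}_\lambda(q)\propto\exp(q/\lambda)$ be the smoothed best response. An *anticipatory step* from $\pi$, with mixing rate $\beta$, takes two rounds:
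$$\begin{aligned}
&\text{play }\pi,\text{ receive }\hat q_i:&& b^i=\mathrm{sm}_\lambda(\hat q_i),&&\pi'=(1-\beta)\pi+\beta b;\\
&\text{play }\pi',\text{ receive }\hat q_i':&& p^i=\mathrm{sm}_\lambda(\hat q_i'),&&\pi^+=(1-\beta)\pi+\beta p.
\end{aligned}\tag{3.2}$$
Unlike the update of [SFSP], this step averages policies rather than $Q$-functions. The trial pair $\pi'$ allows the temperature to be as small as $\lambda=L\beta$.

### 3.2 General Games: From Weak Coupling to Anchors

Fix anchor policies $c=(c^1,c^2)$ and a weight $\kappa\in(0,1]$. In the *anchored game* $\mathcal G[c^1,c^2]$, the action chosen by Player $i$ is executed with probability $\kappa$. Otherwise it is replaced by a draw from $c^i$, independently for the two players. Playing a pair $u$ there amounts to playing
$$\pi=(1-\kappa)c+\kappa u\tag{3.3}$$
in $\mathcal G$. We call $u^i$ the *free policy*. In the game $\mathcal G[c^1]$, only Player 1 is anchored.

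A player *refreshes* by setting both its anchor and its free policy to its current policy $\pi^i$. This leaves $\pi$ unchanged and recenters the set of policies within reach. Player 2 refreshes after each *block* of anticipatory steps. Player 1 refreshes after each *stage* of $N$ blocks.

### 3.3 Implementing Anchored FSP

---

**Algorithm 1** Anchored FSP for Player $i$

1. **Require** $\kappa$, $L$, $N$ and $\{\beta_j,n_j\}_{j\ge1}$. Put $\lambda_j=L\beta_j$.
2. Initialize $c^i=u^i$ to an arbitrary policy.
3. **For** stage $j=1,2,\dots$ and block $k=1,\dots,N$:
   - If $i=2$ or $k=1$, set both $c^i$ and $u^i$ to $(1-\kappa)c^i+\kappa u^i$.
   - **Repeat** $n_j$ times:
     - Play $(1-\kappa)c^i+\kappa u^i$ and receive $\hat q_i$. Set $u'=(1-\beta_j)u^i+\beta_j\,\mathrm{sm}_{\lambda_j}(\kappa\hat q_i)$.
     - Play $(1-\kappa)c^i+\kappa u'$ and receive $\hat q_i'$. Set $u^+=(1-\beta_j)u^i+\beta_j\,\mathrm{sm}_{\lambda_j}(\kappa\hat q_i')$.
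     - Replace $u^i$ by a fit of $u^+$.

---

In the tabular case the fit is $u^+$ itself. With function approximation it is a member of a parameterized policy class. An anchor is stored as a mixture with one component per refresh. For fixed $\gamma$, the schedules below produce $O(\log t)$ components by round $t$.

## 4 Main Results

We first describe what the anchors accomplish and then state the convergence theorems.

### 4.1 Anchored FSP as Conservative Strategy Iteration

**Proposition 4.1.** Let $\kappa=1/(64H)$. For every game and all anchors, $\mathcal G[c^1,c^2]$ is weakly coupled with interaction constant $\kappa^2H$. With $\pi$ as in (3.3), its marginalized $Q$-function at $u$ equals $\kappa q_i^\pi$ up to a function of the state alone. Its local regrets are therefore $\kappa g_i^\pi(u^i)$.

Thus each block of Algorithm 1 runs (3.2) in a weakly coupled game. The next proposition shows that near-optimal play around an anchor moves the value toward $V^*$.

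**Proposition 4.2.** Let $\kappa\le1/2$. In any game, let $\pi,\tilde\pi$ be pairs with $\tilde\pi^i=(1-\kappa)\pi^i+\kappa u$ for some $i$ and some policy $u$. Put
$$\Delta=V_i^{\tilde\pi}-V_i^\pi,\qquad Z=H\big(\mathsf M[g_{-i}^\pi]+2\kappa\,\mathsf M[g_i^{\tilde\pi}(u)]\big).$$
Then

(a) $\mathsf M[-\Delta]\le Z$;

(b) $\kappa\,\mathsf M[g_i^{\tilde\pi}]\le\mathsf M[\Delta]+Z\le D_i(\pi)+Z+H\,\mathsf M[g_{-i}^{\tilde\pi}]$;

(c) $(1+\kappa/H)\,D_i(\tilde\pi)\le D_i(\pi)+Z$.

*Proof.* Both propositions are proved in Appendix A. $\square$

We apply Proposition 4.2 at two levels. For Player 2 in $\mathcal G[c^1]$, it shows that a stage approximately solves $\mathcal G[c^1]$. For Player 1 in $\mathcal G$, it shows that successive stages solve $\mathcal G$.

### 4.2 Convergence to Nash Equilibrium

**Assumption 4.3** (Estimation Error). There is $\sigma\ge0$ such that, in stage $j$, every estimate $\hat q_i$ received for a played pair $\pi$, and every fit $u^i$ of a target $u^+$, satisfy
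$$\kappa^2\,\mathsf M\big[\|\hat q_i-q_i^\pi\|_\circ^2\big]\le\sigma\lambda_j^2\beta_j,\qquad\mathsf M\big[\tfrac12\|u^i-u^+\|_1\big]\le\sigma\lambda_j\beta_j.$$

Exact evaluation and fitting give $\sigma=0$. Suppose instead that all transition laws have density at most $\zeta$ with respect to a distribution $\nu$. Taking $\mathcal M$ to be all probability measures with this property gives $\mathsf M[f]\le\zeta\,\mathbb E_\nu[f]$ for $f\ge0$, so mean errors under $\nu$ suffice. The algorithm uses neither $\sigma$ nor $\mathcal M$. From now on,
$$\ell=(1+\sigma)\big(1+\log(|\mathcal A^1||\mathcal A^2|)\big).$$

**Theorem 4.4** (Convergence of Anchored FSP in All Games). Let $\mathcal G$ be any game, let $K=64H^2$, and run Algorithm 1 with
$$\kappa=\frac1{64H},\quad L=\kappa^2H,\quad N=\lceil4K\log K\rceil,\quad\beta_j=\frac12\Big(1+\frac1{2K}\Big)^{-j},\quad n_j=\Big\lceil\frac{10\log K}{\beta_j}\Big\rceil.$$
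Under Assumption 4.3, for all initial policies and every round $t\ge1$,
$$\mathrm{Gap}(\pi^{(t)})\le2^{16}HK^6\log^2K\cdot\frac\ell t=O\Big(\frac{H^{13}\log^2(2H)\,\ell}{t}\Big).$$

*Proof.* The proof is in Appendix C. $\square$

In a weakly coupled game we may take $\kappa=1$. The anchors then play no role, and the two players use the same update.

**Theorem 4.5** (Convergence in Weakly Coupled Games). Let $\mathcal G$ be weakly coupled, and run Algorithm 1 with $\kappa=1$, $L=2$, $N=1$, $\beta_j=2^{-j}$ and $n_j=3\cdot2^j$. Under Assumption 4.3, for all initial policies and every $t\ge1$,
$$\mathrm{Gap}(\pi^{(t)})\le16800\,H\ell/t.$$

*Proof.* The proof is in Appendix B. $\square$

Theorem 4.5 of [SFSP] bounds the time average of $\mathcal J(\pi_*^1,\pi^2)-\mathcal J(\pi^1,\pi_*^2)$. Here $\pi_*$ is an equilibrium and $\mathcal J$ is the value under its stationary distribution $\nu^*$. When $\nu^*\in\mathcal M$, each term is at most $\mathrm{Gap}(\pi)$. Our Theorem 4.4 therefore bounds the same average by $O(\log T/T)$, with no bias and no Lipschitz assumption.

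Our Theorem 4.5 treats the analogue of the Lipschitz regime. Sufficient condition (I) in [SFSP] asks for influence of order $(1-\gamma)^2/\log|\mathcal A^i|$ on transitions and rewards. We ask for order $1-\gamma$ on transitions only. The two notions of influence use different norms, so the classes are not formally nested; Theorem 4.4 covers both.

**Remark 4.6** (Rationality). If one player keeps a fixed policy, the other approaches a best response at the rate of Theorem 4.4. To see this, absorb the fixed policy into $\mathcal P$ and $r$. The opponent then has a single action and trivially follows Algorithm 1. We make no regret claim against an opponent that varies arbitrarily.

**Remark 4.7** (Limitations). The stronger conclusion has three costs.

1. Bounded $\sigma$ requires evaluation errors of order $t^{-3/2}$ and fitting errors of order $t^{-2}$, measured over all of $\mathcal M$. The averaged bound of [SFSP] tolerates evaluation errors of order $1/t$ under $\nu^*$.
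2. In Theorem 4.4 the players share their mixing rates and temperatures, but their refresh periods differ by the factor $N$, which depends only on $\gamma$.
3. The constant and the power of $H$ in Theorem 4.4 are large. The auxiliary-critic methods of Cen et al. (2021; 2023) have much smaller powers of $H$.

We also do not claim that $1/t$ is optimal among all algorithms. Faster centralized methods exist for matrix games (Karmarkar et al., 2025).

## A Proofs of Propositions 4.1 and 4.2

Since $\mathcal M$ is convex, it also contains the transition laws of $\mathcal G[c^1]$ and $\mathcal G[c^1,c^2]$. Statements about an arbitrary game therefore apply to these games with the same $\mathsf M$. For bounded $f$ and $h$, applying $\mathsf M$ to both sides shows that
$$f\le h+\gamma\mathsf M[f]\quad\Longrightarrow\quad\mathsf M[f]\le H\,\mathsf M[h].\tag{A.1}$$

**Lemma A.1.** For all pairs $\pi,\tilde\pi$:

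(i) $\mathrm{Gap}(\pi)\le2H\,\mathsf M[G^\pi]$;

(ii) $V_i^*-V_i^\pi\le g_i^\pi+\gamma D_i(\pi)$, and $D_i(\pi)\le H\,\mathsf M[g_i^\pi]$;

(iii) $\mathsf M[|V_1^{\tilde\pi}-V_1^\pi|]\le H\,\mathsf M\big[|\langle\tilde\pi^1,Q_1^\pi\tilde\pi^2\rangle-V_1^\pi|\big]$.

*Proof.* For (i), the Bellman equation shows that $f=V_i^{\tilde\pi^i,\pi^{-i}}-V_i^\pi$ satisfies
$$f\le\langle\tilde\pi^i,q_i^\pi\rangle-V_i^\pi+\gamma\mathsf M[f]\le g_i^\pi+\gamma\mathsf M[f].$$
Apply (A.1) and sum over $i$.

For (ii), Shapley's equation gives
$$V_i^*\le\max_a\big((r_i+\gamma\mathcal PV_i^*)\pi^{-i}\big)(a)\le\max_aq_i^\pi(a)+\gamma D_i(\pi).$$
Subtract $V_i^\pi$ and apply (A.1).

For (iii), put $f=|V_1^{\tilde\pi}-V_1^\pi|$. Each entry of $Q_1^{\tilde\pi}-Q_1^\pi$ has absolute value at most $\gamma\mathsf M[f]$. Since $V_1^{\tilde\pi}=\langle\tilde\pi^1,Q_1^{\tilde\pi}\tilde\pi^2\rangle$, (A.1) applies again. $\square$

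**Proof of Proposition 4.1.** Changing the chosen joint action changes the law of the executed joint action by at most $2\kappa$ in total variation. Since $|\mathcal Pf|\le\mathsf M[|f|]$, the left side of (3.1) in the anchored game is at most $4\kappa\mathsf M[|f|]=\mathsf M[|f|]/(16H)$.

The pair $u$ has the same value functions as $\pi$. Writing $\mathbf e_a$ for a point mass, its $Q$-matrix has entries
$$\bar Q_i(a,a')=\big\langle(1-\kappa)c^i+\kappa\mathbf e_a,\;Q_i^\pi\big((1-\kappa)c^{-i}+\kappa\mathbf e_{a'}\big)\big\rangle.$$
Up to constant vectors, $\bar Q_iu^{-i}=\kappa q_i^\pi$, and $\bar Q_iz=\kappa^2Q_i^\pi z$ when the entries of $z$ sum to zero. For such $z$ we have $\|Q_i^\pi z\|_\circ\le(H/2)\|z\|_1$, which gives the interaction constant. $\square$

The same computation shows that the local regrets of $(u^1,\pi^2)$ in $\mathcal G[c^1]$ are $\kappa g_1^\pi(u^1)$ and $g_2^\pi$. The marginalized $Q$-function of Player 2 there is $q_2^\pi$.

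**Proof of Proposition 4.2.** Since $g_i^{\tilde\pi}=(1-\kappa)g_i^{\tilde\pi}(\pi^i)+\kappa g_i^{\tilde\pi}(u)$,
$$V_i^{\tilde\pi}-\langle q_i^{\tilde\pi},\pi^i\rangle=\frac\kappa{1-\kappa}\big(g_i^{\tilde\pi}-g_i^{\tilde\pi}(u)\big)\ge\kappa g_i^{\tilde\pi}-2\kappa g_i^{\tilde\pi}(u).$$
Since the game is zero-sum,
$$\langle q_i^{\tilde\pi},\pi^i\rangle\ge\langle\pi^i,Q_i^\pi\tilde\pi^{-i}\rangle-\gamma\mathsf M[-\Delta]\ge V_i^\pi-g_{-i}^\pi-\gamma\mathsf M[-\Delta].$$
Put $h=g_{-i}^\pi+2\kappa g_i^{\tilde\pi}(u)$, so that $\mathsf M[h]\le(1-\gamma)Z$. Adding the two displays gives
$$0\le\kappa g_i^{\tilde\pi}\le\Delta+h+\gamma\mathsf M[-\Delta].$$
Now (A.1) yields (a), and hence
$$\kappa g_i^{\tilde\pi}\le\Delta+h+\gamma Z.\tag{A.2}$$
Applying $\mathsf M$ proves the first inequality of (b). The second follows from $\mathsf M[\Delta]\le D_i(\pi)+D_{-i}(\tilde\pi)$ and Lemma A.1(ii).

For (c), let $f=V_i^*-V_i^{\tilde\pi}$. Lemma A.1(ii) gives $g_i^{\tilde\pi}\ge f-\gamma\mathsf M[f]$, so (A.2) implies
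$$(1+\kappa)f\le V_i^*-V_i^\pi+\kappa\gamma\mathsf M[f]+h+\gamma Z.$$
Apply $\mathsf M$ and rearrange. $\square$

## B Proof of Theorem 4.5

Both theorems rest on the following lemma.

**Lemma B.1.** Consider a weakly coupled game with interaction constant $L$. Let $\beta\le1/2$ and $\lambda=L\beta$. Obtain $\pi_{n+1}$ from $\pi_n$ by (3.2) followed by a fit, and let $\pi_n'$ be the trial pair. Suppose the errors satisfy the bounds of Assumption 4.3 with $\kappa=1$. Then, for all $n\ge0$,
$$\max\big\{\mathsf M[G^{\pi_n}],\,\mathsf M[G^{\pi_n'}]\big\}\le e^{-\beta n/2}\,\mathsf M[G^{\pi_0}]+70\lambda\ell.$$

*Proof.* Let $\mathcal H$ be the Shannon entropy. For $q\in\mathbb R^A$ and a probability vector $v$, define
$$F(q,v)=\lambda\log\sum_ae^{q(a)/\lambda}-\langle q,v\rangle-\lambda\mathcal H(v)=\lambda\,\mathrm{KL}\big(v\,\|\,\mathrm{sm}_\lambda(q)\big).$$
We use four standard facts.

- **(F1)** $F$ is convex in $v$, and $F(q,v)\ge\frac\lambda2\|v-\mathrm{sm}_\lambda(q)\|_1^2$ by Pinsker's inequality.
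- **(F2)** $F(q,v)$ differs from $\max q-\langle q,v\rangle$ by at most $\lambda\log A$.
- **(F3)** Both functions in (F2) are 2-Lipschitz in $q$ for $\|\cdot\|_\circ$, because their subgradients are differences of probability vectors.
- **(F4)** $F(\tilde q,\mathrm{sm}_\lambda(q))\le\|\tilde q-q\|_\circ^2/(2\lambda)$ by Hoeffding's lemma. With (F1), this gives $\|\mathrm{sm}_\lambda(q)-\mathrm{sm}_\lambda(\tilde q)\|_1\le\|q-\tilde q\|_\circ/\lambda$.

The potential is $\Psi^\pi=\sum_iF(q_i^\pi,\pi^i)$. By (F2), $|\Psi^\pi-G^\pi|\le\lambda\ell$.

Consider one step from $\pi$. Write $q_i,q_i',q_i^+$ for the marginalized $Q$-functions at $\pi,\pi',\pi^+$, and put $Q_i=Q_i^\pi$. Let $e_i=\|\hat q_i-q_i\|_\circ$ and $e_i'=\|\hat q_i'-q_i'\|_\circ$. By Jensen's inequality, $\mathsf M[e_i]$ and $\mathsf M[e_i']$ are at most $\lambda\sqrt{\sigma\beta}\le\lambda\ell$.

**Step 1: Drift of the values.** For a pair $v$, let $\tilde\pi=\pi+\beta(v-\pi)$. Then
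$$q_i^{\tilde\pi}=q_i+\beta Q_i(v^{-i}-\pi^{-i})+w_i(v),\qquad w_i(v)=(Q_i^{\tilde\pi}-Q_i)\tilde\pi^{-i}.\tag{B.1}$$
Also,
$$\langle\tilde\pi^1,Q_1\tilde\pi^2\rangle-V_1^\pi=\beta\langle q_1,v^1-\pi^1\rangle-\beta\langle q_2,v^2-\pi^2\rangle+\beta^2\langle v^1-\pi^1,Q_1(v^2-\pi^2)\rangle.$$
Here $|\langle q_i,v^i-\pi^i\rangle|\le g_i^\pi+g_i^\pi(v^i)$, and the last term has absolute value at most $2L\beta^2=2\beta\lambda$. By (3.1) and Lemma A.1(iii),
$$\|w_i(v)\|_\circ\le W(v):=\frac\beta{32}\Big(\mathsf M[G^\pi]+\sum_m\mathsf M[g_m^\pi(v^m)]+2\lambda\Big).$$
In particular, $\|q_i'-q_i\|_\circ\le\lambda+W(b)$.

By (F2) and (F3),
$$g_i^\pi(b^i)\le\lambda\log|\mathcal A^i|+2e_i,\qquad g_i^\pi(p^i)\le\lambda\log|\mathcal A^i|+2\big(e_i'+\lambda+W(b)\big).$$
Hence $\sum_i\mathsf M[g_i^\pi(b^i)]\le5\lambda\ell$ and $\sum_i\mathsf M[g_i^\pi(p^i)]\le9\lambda\ell+4W(b)$. With $\Gamma=\mathsf M[G^\pi]+11\lambda\ell$, we obtain
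$$W(b)\le\frac{\beta\Gamma}{32},\qquad W(p)\le\frac{17}{16}\cdot\frac{\beta\Gamma}{32},\qquad4W(b)+8W(p)\le\frac{\beta\Gamma}2.\tag{B.2}$$

**Step 2: Contraction of the potential.** Convexity and the definition of $F$ give
$$\begin{aligned}
F(q_i^+,\pi^{+,i})&\le(1-\beta)F(q_i^+,\pi^i)+\beta F(q_i^+,p^i)\\
&=(1-\beta)\big[F(q_i,\pi^i)-F(q_i,p^i)+\langle q_i^+-q_i,\,p^i-\pi^i\rangle\big]+F(q_i^+,p^i).
\end{aligned}\tag{B.3}$$
Insert (B.1) with $v=p$ into the inner products and sum over $i$. The bilinear terms cancel because $Q_2=-Q_1^\top$. What remains is at most $4W(p)$.

Put $d_i=\|p^i-\mathrm{sm}_\lambda(q_i)\|_1$. By (F4), $\|p^i-b^i\|_1\le d_i+e_i/\lambda$. By (B.1),
$$q_i^+-q_i'=\beta Q_i(p^{-i}-b^{-i})+w_i(p)-w_i(b).$$
We remove the two $w$-terms by (F3) and then apply (F4) to $p^i=\mathrm{sm}_\lambda(\hat q_i')$:
$$\begin{aligned}
F(q_i^+,p^i)&\le2W(b)+2W(p)+\frac1{2\lambda}\Big(\frac{\lambda d_{-i}}2+\frac{e_{-i}}2+e_i'\Big)^2\\
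&\le2W(b)+2W(p)+\frac\lambda4d_{-i}^2+\frac1\lambda\Big(\frac{e_{-i}}2+e_i'\Big)^2.
\end{aligned}$$
By (F1), $(1-\beta)F(q_i,p^i)\ge\lambda d_i^2/4$, so the $d$-terms cancel when (B.3) is summed over $i$. Minkowski's inequality gives $\mathsf M[(e_{-i}/2+e_i')^2]\le\frac94\sigma\lambda^2\beta$. Using (B.2) and $\Gamma\le\mathsf M[\Psi^\pi]+12\lambda\ell$,
$$\begin{aligned}
\mathsf M[\Psi^{\pi^+}]&\le(1-\beta)\mathsf M[\Psi^\pi]+4W(b)+8W(p)+\tfrac92\beta\lambda\ell\\
&\le(1-\beta/2)\mathsf M[\Psi^\pi]+11\beta\lambda\ell.
\end{aligned}\tag{B.4}$$

**Step 3: The fit.** Let $\bar\pi$ be the fitted pair and $\xi_i=\frac12\|\bar\pi^i-\pi^{+,i}\|_1$. The entries of a $Q$-matrix differ by at most $2$, so
$$|\langle\bar\pi^1,Q_1^{\pi^+}\bar\pi^2\rangle-V_1^{\pi^+}|\le2(\xi_1+\xi_2).$$
As in Step 1, (3.1) and Lemma A.1(iii) give $\|q_i^{\bar\pi}-q_i^+\|_\circ\le2\xi_{-i}+\sigma\lambda\beta/8$.

Fano's inequality under a maximal coupling bounds the change in entropy by $\xi_i\log|\mathcal A^i|$ plus the binary entropy of $\xi_i$. The latter is at most $2\sqrt{\xi_i}$. Therefore
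$$\Psi^{\bar\pi}-\Psi^{\pi^+}\le\sum_i\Big(4\xi_{-i}+\frac{\sigma\lambda\beta}4+2\xi_i+\lambda\xi_i\log|\mathcal A^i|+2\lambda\sqrt{\xi_i}\Big).$$
We have $\lambda\le1$ and $\mathsf M[\sqrt{\xi_i}]\le\sqrt{2\sigma}\,\beta\le\beta\ell$. So $\mathsf M$ of the right side is at most $(8+\frac12+4+1+4)\beta\lambda\ell$.

**Step 4: Conclusion.** Combining Step 3 with (B.4),
$$\mathsf M[\Psi^{\pi_{n+1}}]\le(1-\beta/2)\mathsf M[\Psi^{\pi_n}]+30\beta\lambda\ell.$$
Iterating and using $|\Psi-G|\le\lambda\ell$ gives $\mathsf M[G^{\pi_n}]\le e^{-\beta n/2}\mathsf M[G^{\pi_0}]+62\lambda\ell$.

For a trial pair, (F3) gives
$$G^{\pi'}\le(1-\beta)G^\pi+\beta\sum_ig_i^\pi(b^i)+4\lambda+4W(b).$$
By Step 1, $\mathsf M[G^{\pi'}]\le\mathsf M[G^\pi]+8\lambda\ell$. $\square$

**Proof of Theorem 4.5.** Here $\lambda_j=2^{1-j}$. We claim that stage $j$ starts with $\mathsf M[G]\le280\lambda_j\ell$. This holds for $j=1$ because $G\le4$. If it holds for $j$, Lemma B.1 shows that the stage ends with
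$$\mathsf M[G]\le(280e^{-3/2}+70)\lambda_j\ell\le280\lambda_{j+1}\ell.$$
By the same lemma, every pair played in stage $j$ has $\mathsf M[G]\le350\lambda_j\ell=700\ell\,2^{-j}$. A round of stage $j$ has $t\le12\cdot2^j$. Lemma A.1(i) completes the proof. $\square$

## C Proof of Theorem 4.4

Note that $K=H/\kappa\ge64$. Extend the definitions of $\beta_j$ and $\lambda_j$ to $j=0$, and put
$$\delta_j=140\lambda_j\ell,\qquad\varepsilon_j=5K^2\delta_j,\qquad R_j=5K^2\varepsilon_j,\qquad\varrho=(1+1/K)^{-1}.$$
Let $\Pi_0$ be the initial pair and $\Pi_j$ the pair (3.3) at the end of stage $j$. We prove by induction that
$$\mathsf M[g_2^{\Pi_j}]\le\varepsilon_j,\qquad D_1(\Pi_j)\le4HK\varepsilon_j,\qquad\mathsf M[g_1^{\Pi_j}]\le R_j.\tag{C.1}$$
Since $\delta_0=70\kappa\ell/64\ge\kappa$, we have $\varepsilon_0\ge H$. Thus (C.1) holds for $j=0$.

Assume (C.1) for $j-1$. Write $\delta=\delta_j$ and $R=R_{j-1}$. From $\kappa R=5HK\varepsilon_{j-1}$ and $N\le K^2$ we get
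$$25K^4\delta\le R\le26K^4\delta,\qquad\varepsilon_{j-1}+2\delta\le\kappa R,\qquad3N\delta\le\kappa R.\tag{C.2}$$

Let $\pi_0=\Pi_{j-1}$, and let $\pi_k$ be the pair at the end of block $k$, so that $\pi_N=\Pi_j$. The anchors in block $k$ are $(\pi_0^1,\pi_{k-1}^2)$. For a pair $\tilde\pi$ in that block with free policies $\tilde u$, put
$$Y=\kappa\sum_ig_i^{\tilde\pi}(\tilde u^i).$$
Let $Y_k$ be its value at the end of the block. By Proposition 4.1, $Y$ is the function $G$ of the anchored game. Under Assumption 4.3, Lemma B.1 applies to it, with $70\lambda_j\ell=\delta/2$.

**Step 1: Player 2 converges within the stage.** We show the following by induction on $k=1,\dots,N$. Every pair played in block $k$ has $\mathsf M[Y]\le R$, and
$$\mathsf M[Y_k]\le\delta,\qquad\mathsf M[g_2^{\pi_k}]\le2HR\varrho^{k-1}+4K^2\delta\le3HR.\tag{C.3}$$

Block 1 starts with $Y=\kappa G^{\pi_0}$, so $\mathsf M[Y]\le2\kappa R\le R/2$. A later block $k$ starts with $Y\le Y_{k-1}+\kappa g_2^{\pi_{k-1}}$, so $\mathsf M[Y]\le\delta+3\kappa HR\le R/2$. By Lemma B.1, $\mathsf M[Y]\le R/2+\delta/2\le R$ throughout the block. The choice of $n_j$ gives
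$$\mathsf M[Y_k]\le K^{-5}R/2+\delta/2\le\delta.$$

Now view $\pi_0,\dots,\pi_k$ as pairs in $\mathcal G[\pi_0^1]$, and let $D_2'$ denote $D_2$ in that game. For $m\le k$, apply Proposition 4.2 there with $i=2$ to $(\pi_{m-1},\pi_m)$, and call the resulting constant $Z_m$. The local regret of Player 1 in this game is $\kappa g_1^{\pi_0}$ at $\pi_0$, and at most $Y_m$ at $\pi_m$ for $m\ge1$. Hence
$$Z_1\le H(\kappa R+2\delta),\qquad Z_m\le3H\delta\quad(2\le m\le k).\tag{C.4}$$

Put $S_m=D_2'(\pi_{m-1})+Z_m$. Lemma A.1(ii) gives $D_2'(\pi_0)\le H\varepsilon_{j-1}\le H\kappa R$, so $S_1\le2H\kappa R+2H\delta$. Part (c) gives $S_{m+1}\le\varrho S_m+3H\delta$. Therefore
$$S_k\le2H\kappa R\varrho^{k-1}+3H(K+1)\delta.$$
Part (b) gives $\kappa\mathsf M[g_2^{\pi_k}]\le S_k+H\delta$. Dividing by $\kappa$ and using $3K+4\le4K$ proves (C.3).

Since $\log(1+1/K)\ge1/(K+1)$, the choice of $N$ gives $\varrho^{N-1}\le K^{-3}$. Also $2HRK^{-3}\le52HK\delta\le K^2\delta$. Thus $\mathsf M[g_2^{\Pi_j}]\le5K^2\delta=\varepsilon_j$, which is the first part of (C.1).

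**Step 2: Player 1 improves across stages.** Apply Proposition 4.2 in $\mathcal G$ with $i=1$ to $(\Pi_{j-1},\Pi_j)$. Here $Z\le H(\varepsilon_{j-1}+2\delta)\le2H\varepsilon_j$, and so
$$D_1(\Pi_{j-1})+Z\le4HK\Big(1+\frac1{2K}\Big)\varepsilon_j+2H\varepsilon_j=4H(K+1)\varepsilon_j.$$
Part (c) gives $D_1(\Pi_j)\le4HK\varepsilon_j$. Part (b) gives $\kappa\mathsf M[g_1^{\Pi_j}]\le(4K+5)H\varepsilon_j\le\kappa R_j$. This proves (C.1) for $j$.

**Step 3: Every played pair is near equilibrium.** Write $U_k=V_1^{\pi_k}$. Summing part (a) over the applications in Step 1, and using (C.2) and (C.4),
$$\mathsf M[U_k-U_0]\le H(\kappa R+3N\delta)\le2H\kappa R\le R.\tag{C.5}$$
For $k\ge1$, apply part (b) in $\mathcal G$ with $i=1$ to $(\pi_0,\pi_k)$. Here $Z\le H(\varepsilon_{j-1}+2\delta)\le H\kappa R$, so
$$\mathsf M[g_1^{\pi_k}]\le3HR.\tag{C.6}$$
This also holds for $k=0$, by (C.1).

Let $\tilde\pi$ be played in block $k+1$, where $0\le k<N$, with free policies $\tilde u$. Write $\tilde U=V_1^{\tilde\pi}$ and $\tilde Q=Q_1^{\tilde\pi}$. We apply part (a) twice: in $\mathcal G$ with $i=1$ to $(\pi_0,\tilde\pi)$, and in $\mathcal G[\pi_0^1]$ with $i=2$ to $(\pi_k,\tilde\pi)$. Since $\mathsf M[Y]\le R$, in both cases $Z\le3HR$. Thus
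$$\mathsf M[U_0-\tilde U]\le3HR,\qquad\mathsf M[\tilde U-U_k]\le3HR.$$
Comparing $\tilde Q$ with $Q_1^{\pi_k}$ and with $Q_1^{\pi_0}$ now gives
$$\langle\tilde u^1,\tilde Q\pi_k^2\rangle\le U_k+g_1^{\pi_k}+3HR,\qquad\langle\pi_0^1,\tilde Q\tilde u^2\rangle\ge U_0-g_2^{\pi_0}-3HR.\tag{C.7}$$

The two players' values sum to zero, so $G^{\tilde\pi}=\sum_i\max_aq_i^{\tilde\pi}(a)$. Consequently,
$$\begin{aligned}
G^{\tilde\pi}&=Y/\kappa+\langle\tilde u^1,\tilde Q\tilde\pi^2\rangle-\langle\tilde\pi^1,\tilde Q\tilde u^2\rangle\\
&=Y/\kappa+(1-\kappa)\big(\langle\tilde u^1,\tilde Q\pi_k^2\rangle-\langle\pi_0^1,\tilde Q\tilde u^2\rangle\big),
\end{aligned}$$
where the two terms $\kappa\langle\tilde u^1,\tilde Q\tilde u^2\rangle$ have cancelled. By (C.5)–(C.7) and $\mathsf M[g_2^{\pi_0}]\le R$,
$$\mathsf M[G^{\tilde\pi}]\le64HR+R+3HR+R+6HR\le75HR\le67K^4\beta_j\ell.\tag{C.8}$$
The last inequality uses $R\le26\cdot140\,K^4\kappa^2H\beta_j\ell$ and $\kappa H=1/64$.

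**Step 4: Counting rounds.** We have $N\le5K\log K$, $n_m\le11\log K/\beta_m$, and $\sum_{m\le j}1/\beta_m\le3K/\beta_j$. A round $t$ of stage $j$ therefore satisfies
$$t\le\sum_{m=1}^j2Nn_m\le330K^2\log^2K/\beta_j.$$
Together with (C.8) and Lemma A.1(i), this gives
$$\mathrm{Gap}(\pi^{(t)})\le2\cdot67\cdot330\,HK^6\log^2K\cdot\frac\ell t\le2^{16}HK^6\log^2K\cdot\frac\ell t.\qquad\square$$
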